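# When Does Prior Information Make Partial Monitoring Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner repeatedly picks an action, pays a loss that it does not see, and receives a signal. The BPM algorithms of Vanchinathan, Bartók and Krause start from an ellipsoid known to contain the opponent's outcome distribution. As implemented, they choose among best responses to sampled distributions. We ask for which ellipsoids a small number of best responses can be enough. The answer is governed by one integer, the *depth* $k$: the largest number of outcomes ruled out by a single distribution in the interior of the ellipsoid. With $M$ outcomes and $B$-bit losses, a total of $B(M\log T)^{O(k+1)}$ best responses gives regret $\mathrm{poly}(M,B,\log T)\sqrt T$ in every locally observable game, however many actions it has. Conversely, every ellipsoid requires $2^{\Omega(k)}$ best responses to avoid linear regret, and some require $(M/k)^{\Omega(k)}$.

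## 1 Introduction

*Partial monitoring* models sequential decisions whose consequences are observed only indirectly. In each round an outcome is drawn from an unknown distribution and the learner selects an action. The pair determines a hidden loss and a visible signal. The learner is judged by its *regret* against the best fixed action, and regret of order $\sqrt T$ is attainable in *locally observable* games.

Such games can be too large to write down. Suppose a user wants one of $M$ items and the learner orders the items, with loss proportional to the position of the wanted one. The list is displayed in two columns, and the signal is only the parity of that position. This game has $M!$ actions. It is locally observable, because swapping two adjacent items changes the set of items in odd positions by exactly those two. The best response to an outcome distribution is found by sorting.

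The BPM algorithms of Vanchinathan et al. [1] seem made for this situation. They start from a prior ellipsoid, sample plausible outcome distributions, and compute best responses to the samples. The authors suggest that this makes large games accessible. Their regret bound, however, concerns a rule that examines the cell of every action.

We ask how many best responses are really needed, and how this number depends on the prior. The difficulty is that an informative action may be optimal only in a small corner of the set of distributions consistent with the data. To find it, the learner must query a point at least as extreme as the truth in an unknown direction, without leaving the simplex.

**Related work** Bartók et al. [2] identified local observability as the condition for $\widetilde O(\sqrt T)$ regret against stochastic opponents. For non-degenerate games with $N$ actions and $m$ signals, Lattimore and Szepesvári [3] obtained regret $O(mN^{3/2}\sqrt{T\log N})$ by solving a convex program over all actions. Information-directed sampling [4] allows convex prior constraints but also enumerates the actions, as does the recent contextual method of Balagopalan et al. [5]. Tsuchiya et al. [6] analyzed a relative of BPM-TS in a Gaussian model, assuming that *all* pairs of actions are locally observable.

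The combinatorial algorithms of Lin et al. [7] and Chaudhuri and Tewari [8] use an optimization oracle. They are given a set of revealing actions in advance and have worst-case regret $\widetilde O(T^{2/3})$. Oracle-based algorithms for linear bandits [9, 10] attain $\widetilde O(\sqrt T)$, but pass arbitrary signed vectors to the oracle. A solver for best responses need not accept these, and BPM-TS projects its sample to the simplex first. Hazan and Koren [11] proved lower bounds for best-response oracles when both players have very many choices. Here the opponent has few. We know of no earlier result relating oracle complexity to the prior ellipsoid.

**Our contributions** We define the *depth* of a prior and show that, for every ellipsoid, it determines the logarithm of the number of best responses needed, up to a logarithmic factor. In the worst case over priors of depth $k$, with $5\le k\le M^{1-\Omega(1)}$, the number is $M^{\Theta(k)}$ at polynomial horizons. An ellipsoid that fits inside the simplex has depth zero and needs only polynomially many queries, even if it touches every facet. The main tool is a covering lemma for the intersection of an ellipsoid with the simplex.

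## 2 Problem setup

We use the notation of [1]. A game consists of a loss matrix $L\in[0,1]^{N\times M}$ and a feedback table $H$. The rows $\ell_i$ of $L$ are distinct, and their entries are integer multiples of $2^{-B}$, so $N\le 2^{(B+1)M}$. We assume $B\ge1$, $M\ge2$ and $T\ge3$. The outcomes $X_t$, encoded as unit vectors, are iid with mean $p^*$ in the probability simplex $\Delta_M$. If $\ell_*$ is an optimal row for $p^*$ and $I_t$ is the action in round $t$, the regret is

$$R_T=\mathbb E\sum_{t=1}^T(\ell_{I_t}-\ell_*)^\top p^*.$$

The rows of the *signal matrix* $S_i$ are the indicators of the level sets of $H[i,\cdot]$, so playing $i$ reveals $S_iX_t$. Let $P_i$ be the orthogonal projection onto $\operatorname{Im}S_i^\top$. The *cell* of $i$ is the set of distributions for which $i$ is optimal. Unmarked norms are Euclidean.

**Definition 1** (Local observability, as in [1])**.** *Two actions with full-dimensional cells are* neighbors *if their cells meet in dimension $M-2$. The game is* locally observable *if $\ell_i-\ell_j\in\operatorname{Im}S_i^\top+\operatorname{Im}S_j^\top$ for all neighbors $i,j$.*

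A prior consists of $p_0\in\Delta_M$ and a positive definite $\Sigma_0$. The learner is promised that $p^*$ lies in

$$\mathcal E=\{p:\ \mathbf 1^\top p=1,\ \|p-p_0\|_{\Sigma_0^{-1}}\le1\}.$$

It knows $\mathcal E,M,N,B$ and $T$, but has to ask about the game.

**Definition 2** (Queries)**.** *A* best-response query *submits $q\in\Delta_M$ and returns an action $\mathrm{BR}(q)\in\arg\min_i\ell_i^\top q$, with its rows of $L$ and $H$. A* look-up query *submits an index and returns that action with its rows. The learner may play any action that a query has returned.*

For a positive vector $q$ we write $\mathrm{BR}(q)$ for $\mathrm{BR}(q/\|q\|_1)$. Our algorithm makes only best-response queries. The lower bounds allow both kinds.

**Definition 3** (Depth)**.** *The* depth *of the prior is the largest number of zero entries of a distribution $p\in\Delta_M$ with $\|p-p_0\|_{\Sigma_0^{-1}}<1$.*

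For example, take a ball of radius $R$ around the uniform distribution. The nearest distribution with $k$ zeros is at squared distance $k/(M(M-k))$. The depth is therefore the largest integer below $R^2M^2/(1+R^2M)$.

## 3 BPM-Local: Sampling from a localized prior

Like BPM, the algorithm consists of an update rule and a selection rule. It selects a new action only when the information matrix has grown substantially, a device from [12].

---

**Algorithm 1** BPM-Local

**input:** a prior of depth at most $k$, and the horizon $T$

**for** $t=1$ **to** $T$ **do**

- If $t=1$, or $\det V_{t-1}$ has more than doubled since the last selection, select an action (Section 3.2).
- Play the most recently selected action and update $V_t,\hat p_t$ (Section 3.1).

**end for**

---

### 3.1 Update rule

We run the update of [1] from the initial pair $(p_0,I)$:

$$V_t=I+\sum_{s\le t}P_{I_s},\qquad \hat p_t=V_t^{-1}\Big(p_0+\sum_{s\le t}P_{I_s}X_s\Big).$$

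The vector $P_{I_s}X_s$ is a function of the observed signal. During a selection we write $V,\hat p$ for the current values. We measure how little is known about the signal of action $i$ by

$$\sigma_i=\max\{\|v\|_{V^{-1}}:\ v\in\operatorname{Im}P_i,\ \|v\|\le1\}.$$

### 3.2 Selection rule

The rule uses the following parameters:

$$n=8k+4,\qquad D=156\sqrt n,\qquad \chi=2D\sqrt{\log(8M)},\qquad \beta=\sqrt2+\sqrt{(M+2)\log(1+T)},$$

$$\epsilon=\frac1{3MT},\qquad \theta=2^{-B-2},\qquad \Lambda=\frac{3}{\epsilon\theta^{M+1}},\qquad K=50M^{5/2}\sqrt{\log(1+\Lambda)}.$$

**Localize.** Write $\mathcal E=\{p(x):x\in\mathbb R^{M-1},\ \|x\|\le1\}$, where $p(x)[j]=p_0[j]+\alpha_j^\top x$. For $\|y\|<1$, define the local norm

$$\|h\|_y^2=\frac{\|h\|^2}{1-\|y\|^2}+\frac{(y^\top h)^2}{(1-\|y\|^2)^2}.$$

This is the metric of the Klein model of hyperbolic space.

A *guess* $\Gamma$ is a list of $37n$ pairs $(j,u)$, with repetitions allowed, where $j$ is an outcome and $u\in[2\epsilon,8]$ is a power of two. It describes the region

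$$\mathcal R_\Gamma=\{x:\ \|x\|\le1,\ \ p(x)\ge0,\ \ p(x)[j]\le u\text{ for all }(j,u)\in\Gamma\}.$$

Discard the guess unless this region is nonempty and its minimum-norm point $y_\Gamma$ has norm below one. For each remaining guess, put

$$Q_\Gamma(x)=\|x-y_\Gamma\|_{y_\Gamma}^2+\frac1{37n}\sum_{(j,u)\in\Gamma}\Big(\frac{\alpha_j^\top(x-y_\Gamma)}{u}\Big)^2 .$$

**Sample.** For each guess, form the ellipsoid

$$\mathcal F_\Gamma=\{p(x):\ Q_\Gamma(x)/2+\|p(x)-\hat p\|_V^2/\beta^2\le2\}.$$

If it is nonempty, write it as $\{c+Ax:\|x\|\le1\}$ and draw $\lceil16e^{\chi^2}\log(NT^2)\rceil$ independent points $z=c+A\zeta/\chi$, with $\zeta$ standard Gaussian in $\mathbb R^{M-1}$. Round each point to

$$q=\epsilon\big(\lceil z/\epsilon\rceil+\mathbf 1+(\theta,\theta^2,\dots,\theta^M)^\top\big).$$

*Retain* $q$ if $q>0$, $\|q\|_1\le4$ and $\|q-\hat p\|_V\le3\beta\sqrt M$. If nothing is retained, select $\mathrm{BR}(p_0)$.

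Otherwise, query all retained points. Let $b=\mathrm{BR}(q_b)$ be the first answer, and put $d(i)=\|\ell_i-\ell_b\|_{V^{-1}}$. Let $a=\mathrm{BR}(q_a)$ be an answer that maximizes $d$. If $a=b$, select $b$.

**Bisect.** The signals of $a$ and $b$ may say nothing about $\ell_a-\ell_b$, so we look for an informative action between them. Put $g=q_b^\top(\ell_a-\ell_b)$. A *trial* draws $\xi$ uniformly from $[0,1/M]^M$ and, independently, a level $\nu$ uniformly from $(0,d(a))$. It uses the path

$$z(\lambda)=\frac{q_b}{g}+\xi+\begin{cases}|\lambda|\,q_b,&-\Lambda\le\lambda\le0,\\ \lambda\, q_a,&0\le\lambda\le\Lambda.\end{cases}$$

Section A.4 shows that $g>0$ and that the best responses at the two ends are $b$ and $a$.

Bisect the parameter interval, keeping $d(\mathrm{BR}(z(\lambda)))\le\nu$ at the left end and $>\nu$ at the right end, until its length is at most $\iota=1/(128MN^44^B)$. Of the two final actions, let $I$ be the one with the larger $\sigma_I$. The trial *succeeds* if

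$$\max\{d(a),d(I)\}\le K\sigma_I. \tag{1}$$

Run up to $\lceil2\log_2T\rceil$ trials. Select the action from the first successful one, or $b$ if none succeeds.

## 4 Analysis

The prior affects only the number of queries in the following guarantee.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. For every prior of depth at most $k$, every locally observable game and every $p^*\in\mathcal E\cap\Delta_M$, BPM-Local makes at most*

$$B\,(M\log T)^{C(k+1)}$$

*best-response queries in total, and*

$$R_T\le CM^4\sqrt{(MB+\log T)\,T}\,\log T .$$

Neither bound involves the condition number of $\Sigma_0$, the smallest entry of $p_0$, or the sizes of the cells.

The proof is in Appendix A. Its main step shows that some guess yields an ellipsoid that contains $p^*$ and has width $O(\sqrt{k+1})\,(p^*[j]+\epsilon)$ in *every* coordinate $j$. Thus rough upper bounds on $O(k+1)$ well-chosen probabilities control all $M$ of them multiplicatively.

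A suitably narrow Gaussian of that shape, centered at $p^*$, would essentially stay nonnegative, and would pass $p^*$ in any given direction with constant probability. Centering it at the center of the ellipsoid costs only a factor $M^{O(k+1)}$ in probability. So if $b$ is a poor action, some query returns an action far from $b$. Bisection then turns this disagreement into information.

## 5 Hard instances

The next theorem shows that depth is an obstruction for every prior, and that the base $M$ in Theorem 1 cannot be replaced by a constant. A learner has *budget* $Q$ if its expected number of queries in $T$ rounds is at most $Q$ on every instance.

**Theorem 2.** *Fix any horizon $T$.*

*(a) Let $\bar p\in\Delta_M$ have $k\ge4$ zero entries, and suppose $(1-\tau)\bar p+\tau\Delta_M\subseteq\mathcal E$ for some $\tau\in(0,1]$. Every prior of depth $k$ has such a pair $(\bar p,\tau)$. For every learner with budget $2^{\lfloor k/2\rfloor}/16$, there are a locally observable game with $B=5$ and an opponent in $\mathcal E$ such that*

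$$R_T\ge\frac{\tau T}{32k}.$$

*(b) If $5\le k\le M/4$, there is a prior of depth at most $k$ with the following property. For every learner with budget $(M/k)^{\lfloor k/5\rfloor}/16$, there are a locally observable game with $B=O(\log M)$ and an opponent in $\mathcal E$ such that*

$$R_T\ge\frac{T}{128M^3}.$$

The proof is in Appendix B. In these games, every action that is ever optimal reveals its own loss.

**Tightness** The regret in (b) exceeds the guarantee of Theorem 1 once $T$ is a large enough polynomial in $M$. At such horizons BPM-Local makes $M^{O(k)}$ queries. The worst-case number of queries needed for that guarantee is therefore $M^{\Theta(k)}$ when $5\le k\le M^{1-\Omega(1)}$. Part (a) takes effect at horizons polynomial in $M$ and $1/\tau$.

**Round priors** For a ball around the uniform distribution, radius $O(1/M)$ gives bounded depth and polynomially many queries. Radius $M^{-1+c}$, with $0<c\le1/2$, requires $\exp(\Omega(M^{2c}))$ queries.

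**Uninformed priors** If the ellipsoid contains the simplex, part (a) applies with $k=M-1$ and $\tau=1$. BPM-TS makes one query per round. Its worst-case regret is thus $\Omega(T/M)$ up to horizons exponential in $M$, whichever projection to the simplex it uses.

## 6 Conclusions and future work

A prior ellipsoid has computational value, and this value is measured by how many outcomes it allows to vanish together. Bounded depth lets a learner find the informative actions of any locally observable game with polynomially many best responses. Large depth lets a game hide them.

For an individual prior, the exponents in our bounds differ by a factor of order $\log(M\log T)$. Theorem 2(b) shows that a finer invariant would be needed to improve the dependence on $M$ in the upper bound. The constant in the exponent of Theorem 1 is very large, so the theorem classifies priors without yet giving a practical method. A low-degree algorithm for depth zero is a natural next goal.

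## A Proof of Theorem 1

### A.1 Validity of the update

We use the method of mixtures [12]. Let $Y_t=\sum_{s\le t}P_{I_s}(X_s-p^*)$. For a fixed vector $v$, the variable $v^\top P_iX_s$ has range at most $\sqrt2\|P_iv\|$. By Hoeffding's lemma,

$$\exp\big(v^\top Y_t-v^\top(V_t-I)v/2\big)$$

is a supermartingale. Averaging over a standard Gaussian $v$ gives the supermartingale $(\det V_t)^{-1/2}\exp(\|Y_t\|^2_{V_t^{-1}}/2)$. By Ville's inequality, it stays below $T$ with probability at least $1-1/T$.

We have $\det V_t\le(1+T)^M$ and $\hat p_t-p^*=V_t^{-1}(p_0-p^*+Y_t)$. So on this event,

$$\|\hat p_t-p^*\|_{V_t}\le\beta\qquad\text{for all }t\le T. \tag{2}$$

### A.2 Localizing the prior

**Lemma 1.** *For every distribution $p^*=p(x^*)$ in $\mathcal E$, there is a guess $\Gamma$ such that $Q_\Gamma(x^*)\le2$ and*

$$Q_\Gamma(x)\le2\quad\Longrightarrow\quad|\alpha_j^\top(x-y_\Gamma)|\le D\,(p^*[j]+\epsilon)\ \text{ for all }j.$$

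The proof borrows three techniques: a walk along faces, as in discrepancy theory [13], an exchange argument from optimal design [14], and Maurey's sampling argument [15].

*Proof.* Let $u_j$ be the power of two in $[2(p^*[j]+\epsilon),\,4(p^*[j]+\epsilon))$, and put $f_j=\alpha_j/u_j$. We only use pairs $(j,u_j)$, so we identify guesses with lists of indices.

Let $y$ minimize $\|x\|$ subject to $0\le p(x)[j]\le u_j$ for *all* $j$. The point $(1-\eta)x^*$ is feasible for small $\eta>0$, so $\|y\|<1$. Since $y\in\mathcal R_\Gamma$ for each of our lists, none of them is discarded. Also,

$$|f_j^\top(x-x')|\le1\qquad\text{for }x,x'\in\mathcal R_\Gamma\text{ and }j\in\Gamma. \tag{3}$$

Put $r^2=1-\|y\|^2$ and $s(h)=y^\top h/r^2$. Then $|s(h)|\le\|h\|_y$, and

$$\frac{1-\|y+h\|^2}{r^2}=1-2s(h)-\frac{\|h\|^2}{r^2}=(1-s(h))^2-\|h\|_y^2. \tag{4}$$

This identity has two consequences:

$$\|h\|_y<\tfrac12\ \Longrightarrow\ \|y+h\|<1, \tag{5}$$

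$$\|y+h\|\le1\ \Longrightarrow\ s(h)\le\tfrac12\ \text{ and }\ \|h\|_y\le1-s(h). \tag{6}$$

*Step 1: the $f_j$ are small on a subspace of low codimension.* Consider the symmetric polyhedron

$$\mathcal P=\{h:\ |\alpha_j^\top h|\le p(y)[j]\text{ for all }j\},$$

and let $J(h)$ be the set of indices that are tight at $h$. If $h\in\mathcal P$ and $\|h\|_y<1/2$, then by (5) both $p(y+h)$ and $p(y-h)$ are distributions in the interior of $\mathcal E$. Each tight index is a zero of one of them. Hence $|J(h)|\le2k$.

Put $\eta^2=1/(9(2k+1))$. Among the points $h\in\mathcal P$ with $|J(h)|\le2k$ and $\|h\|_y^2\le\eta^2|J(h)|$, choose one that maximizes $|J(h)|$. The origin is a candidate. Let

$$W=\{v:\ \langle v,h\rangle_y=0,\ \ \alpha_j^\top v=0\text{ for }j\in J(h)\}.$$

Its codimension is at most $2k+1=n/4$.

Suppose some $v\in W$ with $\|v\|_y\le\eta$ lies outside $\mathcal P$. Then one of $h\pm v$ lies outside $\mathcal P$. Move from $h$ toward that point, and stop at the last point $h'$ in $\mathcal P$. The old indices remain tight and a new one becomes tight. By orthogonality,

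$$\|h'\|_y^2\le\eta^2(|J(h)|+1)\le1/9.$$

Thus $|J(h')|\le2k$, and $h'$ is a candidate with more tight indices than $h$. This is a contradiction. Since $p(y)[j]\le u_j$ and $\eta^{-2}=9n/4$, we conclude that

$$(f_j^\top v)^2\le\tfrac{9n}4\|v\|_y^2\qquad\text{for all }v\in W\text{ and all }j. \tag{7}$$

*Step 2: a list of $n$ indices controls all the others.* In this step we use coordinates in which $\|\cdot\|_y$ is Euclidean. Choose a list $\Gamma_0$ of $n$ indices that maximizes the determinant of

$$G=9nI+U,\qquad U=\sum_{j\in\Gamma_0}f_jf_j^\top.$$

We have $\sum_{j\in\Gamma_0}f_j^\top G^{-1}f_j=\sum_\lambda\lambda/(9n+\lambda)$, where $\lambda$ runs over the eigenvalues of $U$. The largest $\operatorname{codim}W$ eigenvalues contribute at most $n/4$. The others sum to at most the trace of $U$ on $W$, which is at most $9n^2/4$ by (7). They therefore contribute at most $n/4$ as well. So some $i\in\Gamma_0$ has $f_i^\top G^{-1}f_i\le1/2$.

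Removing $i$ multiplies the determinant by at least $1/2$. Inserting any index $j$ in its place then multiplies it by at least $1+f_j^\top G^{-1}f_j$. By maximality,

$$\|f_j\|_{G^{-1}}\le1\ \text{ for all }j,\qquad\text{where }\ \|h\|_G^2=9n\|h\|_y^2+\sum_{j\in\Gamma_0}(f_j^\top h)^2. \tag{8}$$

*Step 3: another $36n$ indices locate $y$.* The optimality conditions for $y$ give

$$y=-\sum_j\mu_jf_j+\sum_j\mu_j'\alpha_j,\qquad \mu,\mu'\ge0,$$

where $\mu_j>0$ only if $p(y)[j]=u_j$, and $\mu'_j>0$ only if $p(y)[j]=0$. Hence

$$p(y+h)\ge0\quad\Longrightarrow\quad y^\top h\ge-\sum_j\mu_jf_j^\top h. \tag{9}$$

For $h=x^*-y$ and $\mu_j>0$, we have $-f_j^\top h=1-p^*[j]/u_j\ge1/2$. Together with (6), this gives $\sum_j\mu_j\le r^2$.

Suppose $\mu\ne0$, and let $\bar f=\sum_j\mu_jf_j/\sum_j\mu_j$. Draw $36n$ independent indices with probabilities proportional to $\mu$, and let $\tilde f$ be the average of the corresponding $f_j$. By (8), $\mathbb E\|\tilde f-\bar f\|_{G^{-1}}^2\le1/(36n)$. Fix a draw that meets this bound, and append it to $\Gamma_0$ to obtain $\Gamma$.

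Let $y+h\in\mathcal R_\Gamma$. The sampled constraints are tight at $y$, so $\tilde f^\top h\le0$. Using (3),

$$\bar f^\top h\le\frac{\|h\|_G}{6\sqrt n}\le\frac{\|h\|_y}2+\frac16 .$$

By (9), it follows that $s(h)\ge-\|h\|_y/2-1/6$. If $\mu=0$, this inequality is immediate from (9), and we extend $\Gamma_0$ arbitrarily. In both cases, (6) yields

$$\|h\|_y\le\tfrac73,\qquad s(h)\ge-\tfrac43\qquad\text{whenever }y+h\in\mathcal R_\Gamma .$$

*Step 4: replacing $y$ by $y_\Gamma$.* Apply the last bounds to $h=y_\Gamma-y$. They give $\|y_\Gamma-y\|\le3r$, and by (4), $r_\Gamma^2:=1-\|y_\Gamma\|^2\le4r^2$. Therefore, for every $v$,

$$\|v\|_y\le\frac{\|v\|}r+\frac{|y_\Gamma^\top v|+3r\|v\|}{r^2}\le\frac{8\|v\|}{r_\Gamma}+\frac{4|y_\Gamma^\top v|}{r_\Gamma^2}\le9\|v\|_{y_\Gamma}.$$

It follows that $\|x-y_\Gamma\|_G^2\le729n\,Q_\Gamma(x)$. If $Q_\Gamma(x)\le2$, then (8) gives

$$|\alpha_j^\top(x-y_\Gamma)|\le39\sqrt n\,u_j\le D(p^*[j]+\epsilon).$$

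Finally, $x^*\in\mathcal R_\Gamma$, and the minimality of $y_\Gamma$ gives $y_\Gamma^\top(x^*-y_\Gamma)\ge0$. Applying (6) at $y_\Gamma$ shows that $\|x^*-y_\Gamma\|_{y_\Gamma}\le1$. With (3), we obtain $Q_\Gamma(x^*)\le2$. ∎

### A.3 Sampling

**Lemma 2.** *Suppose $\|\hat p-p^*\|_V\le\beta$ at a selection. With probability at least $1-T^{-2}$, for every action $i$ some retained point $q$ satisfies*

$$(\ell_i-\ell_*)^\top q\ge(\ell_i-\ell_*)^\top p^*-1/T.$$

*Proof.* Take the guess of Lemma 1. The ellipsoid $\mathcal F_\Gamma$ contains $p^*$, so $p^*=c+Ax$ with $\|x\|\le1$. It lies inside both $\{p(x'):Q_\Gamma(x')\le4\}$ and $\{p:\|p-\hat p\|_V\le\sqrt2\beta\}$. Comparing widths gives

$$\|A^\top e_j\|\le\sqrt2D(p^*[j]+\epsilon),\qquad\|Av\|_V\le\sqrt2\beta\|v\|\ \text{ for all }v.$$

Fix $i$, and consider the following conditions on $z=c+A\zeta/\chi$:

1. $|z[j]-p^*[j]|\le p^*[j]+\epsilon$ for all $j$.
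2. $\|z-p^*\|_V\le\beta\sqrt M$.
3. $(\ell_i-\ell_*)^\top(z-p^*)\ge0$.

Suppose first that $\zeta\sim N(\chi x,I)$, so that $z$ is centered at $p^*$. By the Gaussian tail bound, the first condition fails with probability at most $M\cdot2/(8M)=1/4$. The second holds when $\|\zeta-\chi x\|\le2\sqrt M$, so it fails with probability at most $1/4$. Both conditions are symmetric about $p^*$. All three therefore hold with probability at least $1/4$.

The likelihood ratio of $N(\chi x,I)$ to $N(0,I)$ has second moment at most $e^{\chi^2}$. By Cauchy–Schwarz, the three conditions hold for a standard Gaussian $\zeta$ with probability at least $e^{-\chi^2}/16$.

For such a $z$, the rounded point satisfies $q>0$, $\|q-z\|_1\le3M\epsilon=1/T$ and $\|q\|_1\le4$. Since $V\preceq TI$, it also satisfies $\|q-z\|_V\le1$. So $q$ is retained and has the claimed property. All draws miss with probability at most $1/(NT^2)$, and a union bound over $i$ finishes the proof. ∎

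### A.4 Bisection

We first bound the loss difference of two neighbors, by an argument of Lattimore and Szepesvári [16]. For neighbors $i,j$, write $\delta=\ell_i-\ell_j=S_i^\top v+S_j^\top v'$. Form a bipartite graph on the symbols of the two actions, with one edge for each outcome. In each component, add a constant to $v$ and subtract it from $v'$ so that one value becomes zero. Following paths of at most $M$ edges shows that all values are at most $M\|\delta\|_\infty$ in magnitude. Hence

$$\|\delta\|_{V^{-1}}\le2M^{3/2}\|\delta\|_\infty\max\{\sigma_i,\sigma_j\}. \tag{10}$$

**Lemma 3.** *Each trial succeeds with probability at least $1/2$.*

The proof counts the crossings of a randomly shifted line through surface areas, as Dadush and Hähnle do for the shadow simplex method [17].

*Proof. The endpoints.* Let $\delta$ be a nonzero difference of rows and $q$ a retained point. Then $\delta^\top q/\epsilon$ is a nonzero polynomial in $\theta$ of degree at most $M$. Its coefficients lie in $4\theta\mathbb Z$, and those of positive degree have magnitude at most one. If the first nonzero term has degree $l$, it has magnitude at least $4\theta^{l+1}$, while the later terms total at most $2\theta^{l+1}$. Thus

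$$|\delta^\top q|\ge\epsilon\theta^{M+1}=3/\Lambda.$$

In particular, $g>0$. For $j\ne a$ we get $z(\Lambda)^\top(\ell_j-\ell_a)\ge-1-1+3>0$, so $\mathrm{BR}(z(\Lambda))=a$. In the same way, $\mathrm{BR}(z(-\Lambda))=b$.

*The crossings.* Each half of the path has the form $x+\lambda q$, with $x=q_b/g+\xi$, $q\in\{q_a,q_b\}$ and $0\le\lambda\le\Lambda$. It lies in the open positive orthant. Almost surely, none of the finitely many possible query points lies on a hyperplane $\delta^\perp$.

For nonparallel row differences $\delta,\delta'$, the parameters at which the line crosses their hyperplanes differ by $|x^\top v|$, where

$$v=\frac{\delta}{q^\top\delta}-\frac{\delta'}{q^\top\delta'}.$$

Some $2\times2$ minor of $(\delta,\delta')$ has magnitude at least $4^{-B}$. Since $|q^\top\delta|\le4$, the same minor of $(v,\delta')$ has magnitude at least $4^{-B}/4$. So $\|v\|_\infty\ge4^{-B}/8$, and $\Pr(|x^\top v|\le\iota)\le16M4^B\iota$.

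Take a union bound over both halves and at most $N^4$ pairs. With probability at least $3/4$, crossings of distinct hyperplanes on the same half are more than $\iota$ apart. The first bisection point is $0$, so the final interval lies in one half. It then meets exactly one hyperplane, and the two final actions are neighbors.

*The length of the path.* Call the cone over the common facet of two neighboring cells a *wall*. For a wall $F$, let $\delta_F$ be the corresponding row difference. Almost surely the best response along the path changes only at walls, one at a time.

Let $\mathcal Q$ be an axis-parallel cube of side $1/M$ in the orthant. Along a line parallel to $e_l$, the $l$th loss entry of the best response is the derivative of a concave function. It is monotone, so its jumps $|\delta_F[l]|$ total at most one. Integrating over these lines gives

$$\sum_F\frac{\delta_F[l]^2}{\|\delta_F\|}\operatorname{vol}_{M-1}(F\cap\mathcal Q)\le M\operatorname{vol}_M(\mathcal Q).$$

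Summing over $l$,

$$\sum_F\|\delta_F\|\operatorname{vol}_{M-1}(F\cap\mathcal Q)\le M^2\operatorname{vol}_M(\mathcal Q). \tag{11}$$

On one half of the path, let the best response change at parameters $\lambda_e$, and let $\delta_e$ be the old row minus the new row. Then $q^\top\delta_e>0$ and $(x+\lambda_eq)^\top\delta_e=0$. Telescoping,

$$\sum_e(1+\lambda_e)\,q^\top\delta_e=q^\top(\ell_{\rm start}-\ell_{\rm end})+x^\top(\ell_{\rm end}-\ell_{\rm start})\le4+2.$$

For each wall $F$, the map $(w,\lambda)\mapsto w-\lambda q$ on $F\times[0,\Lambda]$ has Jacobian $|q^\top\delta_F|/\|\delta_F\|$. Writing $\mathcal Q_\lambda=q_b/g+\lambda q+[0,1/M]^M$ and using (11),

$$\mathbb E\sum_e\frac{\|\delta_e\|^2}{(1+\lambda_e)\,q^\top\delta_e}=\int_0^\Lambda\sum_F\frac{\|\delta_F\|\operatorname{vol}_{M-1}(F\cap\mathcal Q_\lambda)}{(1+\lambda)\operatorname{vol}_M(\mathcal Q_\lambda)}\,d\lambda\le M^2\log(1+\Lambda).$$

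Apply Cauchy–Schwarz to the last two displays and add the two halves. This gives

$$\mathbb E\sum_e\|\delta_e\|\le5M\sqrt{\log(1+\Lambda)}. \tag{12}$$

*The random level.* Call a crossing *weak* if both of its actions have $\sigma_i<5d(a)/(4K)$. Across a crossing, $d$ changes by at most $\|\delta_e\|_{V^{-1}}$. By (10) and (12), the levels spanned by weak crossings have expected measure at most $d(a)/4$. So $\nu$ is such a level with probability at most $1/4$.

With probability at least $1/2$, therefore, the trial ends at a single crossing that is not weak. Then $d(a)\le\frac45K\sigma_I$. The left action has $d\le\nu<d(a)$, so (10) gives

$$d(I)\le d(a)+2M^{3/2}\sigma_I\le K\sigma_I.$$

This is (1). ∎

### A.5 Regret

With probability at least $1-3/T$, three things hold: inequality (2), the conclusion of Lemma 2 at every selection, and a successful trial whenever trials are run. We work on this event.

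Put $\rho=4\beta\sqrt M$. Every retained point is within $V$-distance $\rho$ of $p^*$. Apply Lemma 2 to $i=b$, and let $a'=\mathrm{BR}(q)$ for the resulting point $q$. Since $a'$ is optimal at $q$ and $b$ is optimal at $q_b$,

$$(\ell_b-\ell_*)^\top p^*\le(\ell_b-\ell_{a'})^\top(q-q_b)+\frac1T\le2\rho\,d(a)+\frac1T.$$

If $a=b$, the selected action thus has regret at most $1/T$ per round.

Otherwise, the selected action $I$ is optimal at $z(\lambda)$ for some $\lambda$. Dividing $z(\lambda)$ by $1/g+|\lambda|$ shows that $I$ is optimal at $\bar q+\xi'$, where $\bar q$ lies on the segment $[q_a,q_b]$ and $\|\xi'\|_1\le g$. Also $g\le(q_b-q_a)^\top(\ell_a-\ell_b)\le2\rho\,d(a)$. Hence

$$(\ell_I-\ell_b)^\top p^*\le(\ell_I-\ell_b)^\top(p^*-\bar q)+g\le\rho\,d(I)+2\rho\,d(a).$$

By (1), in both cases the selected action $I$ satisfies

$$(\ell_I-\ell_*)^\top p^*\le5\rho K\sigma_I+1/T.$$

Until the next selection, $V_{t-1}\succeq V$ and $\det V_{t-1}\le2\det V$, so $V_{t-1}\preceq2V$. Let $\tilde\sigma_t\le1$ be the value of $\sigma_{I_t}$ computed with $V_{t-1}$. Then $\sigma_I^2\le2\tilde\sigma_t^2$ and $\det V_t\ge(1+\tilde\sigma_t^2)\det V_{t-1}$. The second inequality gives $\sum_t\tilde\sigma_t^2\le2M\log(1+T)$. By Cauchy–Schwarz, and including the failure event,

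$$R_T\le10\rho K\sqrt{MT\log(1+T)}+4.$$

Since $\log(1+\Lambda)=O(MB+\log T)$, this is the stated regret bound.

It remains to count queries. There are at most $1+M\log_2(1+T)$ selections. Each uses at most $(M\log_2(8/\epsilon))^{37n}$ guesses, with $(8M)^{4D^2}\cdot O(MB+\log T)$ samples per guess. Each also runs $O(\log T)$ trials of $O(MB+\log T)$ queries. Since $n$ and $D^2$ are $O(k+1)$, the total is $B(M\log T)^{O(k+1)}$. ∎

## B Proof of Theorem 2

### B.1 Hiding an action

**Lemma 4.** *Let $\Phi\subset[-1,1]^M$ be finite and nonempty. For each $s$ in a finite set $\mathcal S$, let $p_s\in\mathcal E\cap\Delta_M$ and $\psi_s\in[-1,1]^M$, with the $\psi_s$ distinct. Say that $q\in\Delta_M$* exposes *$s$ if $\psi_s^\top q<-\max_{\phi\in\Phi}|\phi^\top q|$. Suppose that:*

1. *For each $\phi\in\Phi$, the law of $\phi^\top X$ under $X\sim p_s$ has mean zero and does not depend on $s$.*
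2. *$\psi_s^\top p_s\le-\eta<0$ for all $s$.*
3. *No $q$ exposes more than a fraction $\pi$ of $\mathcal S$.*

*Then every learner with budget $1/(16\pi)$ has regret at least $\eta T/8$ in some locally observable game, against some $p_s$.*

*Proof.* The game $\mathcal G_s$ has one action for each vector in $\Phi\cup(-\Phi)$, with that vector as its loss. It also has one action for each index in $\mathcal S$. Action $s$ has loss $\psi_s$, and every other index $s'$ is a decoy with loss $\psi_{s'}+2\cdot\mathbf 1$. Map all losses into $[0,1]$ by $x\mapsto(x+1)/4$.

Decoys give constant feedback, and all other actions reveal their own loss. Decoys are never optimal, so the game is locally observable. The oracle breaks ties in a fixed order that puts $\Phi\cup(-\Phi)$ first.

Draw $s$ uniformly, and run the learner on $\mathcal G_s$ against $p_s$. Compare this with the game in which all of $\mathcal S$ are decoys. By the first assumption, the transcript in that game has a law independent of $s$. The two runs can be coupled to agree until a query returns action $s$.

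A best-response query returns $s$ only if it exposes $s$. A look-up names a single index, and $1/|\mathcal S|\le\pi$ because $p_s$ exposes $s$. So action $s$ is returned within the first $1/(4\pi)$ queries with probability at most $1/4$. By Markov's inequality, the learner makes more queries than that with probability at most $1/4$.

With probability at least $1/2$, then, action $s$ is never played. On this event every round has regret at least $\eta/4$. Averaging over $s$ proves the claim. ∎

### B.2 Every prior

Put $m=\lfloor k/2\rfloor$, and label $2m$ of the zeros of $\bar p$ as $(l,\pm)$ for $l\le m$. Let $w_l$ be the indicator vector of the $l$th pair. For $s\in\{\pm\}^m$, define

$$p_s=(1-\tau)\bar p+\frac\tau m\sum_le_{(l,s_l)},\qquad\psi_s=\sum_le_{(l,-s_l)}-\frac18w_1,\qquad\Phi=\{w_l-w_1:2\le l\le m\}.$$

Each pair has mass $\tau/m$ under every $p_s$. The first two assumptions of Lemma 4 thus hold, with $\eta=\tau/(8m)$.

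Suppose $q$ exposes $s$, and put $\mu=w_1^\top q$. For every $l$ we then have $q[(l,-s_l)]<\mu/8$ and $w_l^\top q>7\mu/8$. So $(l,s_l)$ is the heavier outcome of its pair, and $q$ determines $s$. We may take $\pi=2^{-m}$. The rescaled losses are multiples of $1/32$, and part (a) follows.

### B.3 Flat priors

Put $m=\lfloor k/5\rfloor$ and $r=\lfloor M/(2m)\rfloor-1$. Since $M\ge4k$, we have $r\ge2M/k$. Form $m$ blocks of outcomes, each labeled $1,\dots,r,\ \bar1,\dots,\bar r,\ *,\ \bar*$. Give each block its own parameters $(x,y)\in\mathbb R^2$ and the weights

$$\omega(j)=j^2-2jx+y,\qquad\omega(\bar j)=r^2-\omega(j),\qquad\omega(*)=2x,\qquad\omega(\bar*)=2r-2x.$$

Leftover outcomes have weight one. The total weight is an integer $Z\le M^3$ that does not depend on the parameters. The vectors $\omega/Z$ form an affine space $\mathcal W$.

A point of $\mathcal W$ has at most five zeros in each block: two among the outcomes $j$, two among the outcomes $\bar j$, and one of $*,\bar*$. So $\mathcal W$ misses the compact set of distributions with more than $k$ zeros. Take a ball of radius two in $\mathcal W$, centered at a distribution. Thicken it to a full-dimensional ellipsoid that still misses that compact set. This prior has depth at most $k$ and contains $\mathcal W\cap\Delta_M$.

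For $s\in\{1,\dots,r\}^m$, let $p_s$ have parameters $(s_l,s_l^2)$ in block $l$. There $\omega(j)=(j-s_l)^2$. So $p_s$ is a distribution, and it vanishes on the set $E_s$ consisting of outcome $s_l$ from each block $l$.

In each block, two kinds of sets $F$ have a weight $c_F$ that is constant on $\mathcal W$:

- $F=\{j,\bar j\}$ for $j\le r$, with $c_F=r^2$.
- $F=\{j+1,\bar j,*\}$ for $j<r$, with $c_F=r^2+2j+1$.

Let $Z'$ be the power of two in $[Z,2Z)$. Let $\Phi$ consist of the vectors $(Z\mathbf 1_F-c_F\mathbf 1)/Z'$, and put

$$\psi_s=\big(Z\mathbf 1_{E_s}-\tfrac18\mathbf 1\big)/Z'.$$

The first two assumptions of Lemma 4 hold with $\eta=1/(8Z')\ge1/(16M^3)$, and the games have $B=O(\log M)$.

Suppose $q$ exposes $s$, and put $\omega=Zq$. Then $|\omega(F)-c_F|<1/8$ for every $F$, and $\omega<1/8$ on $E_s$. Subtracting the two kinds of constraints within a block gives

$$\big|\omega(j+1)-\omega(j)-(2j+1-\omega(*))\big|<\tfrac14.$$

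The second differences of $\omega(1),\dots,\omega(r)$ are therefore at least $3/2$. If three indices $j_1<j_2<j_3$ all had weight below $1/8$, the convexity of $\omega(j)-\frac34j^2$ would give

$$\omega(j_2)<\tfrac18-\tfrac34(j_2-j_1)(j_3-j_2)<0.$$

This is impossible, because $q$ is a distribution. So $q$ leaves at most two possibilities for each $s_l$, and exposes at most a fraction $(2/r)^m\le(k/M)^m$ of the indices. Lemma 4, with $\pi=(k/M)^m$, gives part (b). ∎
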